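# Geometric Ergodicity of Quantile-Clipped SGD via a First-Moment Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Merad and Gaïffas that quantile-clipped SGD is geometrically ergodic on strongly convex objectives, with heavy-tailed and corrupted gradients. The clipped update is a convex combination of the current point and the unclipped update. This gives a drift inequality for the unsquared distance to the optimum, in one computation valid for all moment orders $q>1$. The proof needs no variance bound for the clipped gradient and quotes no theorem on Markov chains. It also allows larger step sizes and gives a linear, rather than quadratic, dependence on the starting point. The printed theorem needs two corrections, both implicit in its original proof: the thresholds must not degenerate, and the step size condition must change when $q<2$. We show by counterexamples that neither can be omitted.

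## 1 Introduction

Gradient clipping protects stochastic gradient descent (SGD) against samples of very large norm. Its performance depends on the clipping threshold, whose appropriate scale changes along the trajectory. Merad and Gaïffas (2024), cited below as [MG], take a quantile of the gradient norm as the threshold and study the resulting algorithm under heavy tails and outliers.

The goal is to minimize a function $\mathcal L:\mathbb R^d\to\mathbb R$ from a stream of gradient samples $G_t$, each corrupted with probability $\eta$. Quantile-clipped SGD (QC-SGD) with step size $\beta>0$ and level $p\in(0,1)$ is the recursion

$$
\theta_{t+1}=\theta_t-\alpha_t\beta G_t,\qquad \alpha_t=\min\Big(1,\frac{\tau_{\theta_t}}{\|G_t\|}\Big),\tag{1}
$$

where $\tau_\theta$ is a $p$-quantile of the norm of an uncorrupted sample at $\theta$, and $\alpha_t=1$ if $G_t=0$. The main result of [MG], their Theorem 1, is that this Markov chain converges geometrically in total variation when $\mathcal L$ is smooth and strongly convex.

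For noise with a moment of order $q\ge2$, the original proof expands the squared distance to the optimum. This calls for bounds on the bias and variance of the clipped gradient, a lemma on conditional variances, and control of the cross terms. A second, longer computation handles $q<2$. Both end by checking irreducibility, aperiodicity and petiteness in order to apply Theorem 15.0.1 of Meyn and Tweedie (1993).

We start instead from the identity

$$
\theta-\alpha\beta G=(1-\alpha)\theta+\alpha(\theta-\beta G).\tag{2}
$$

By convexity, the random factor $\alpha$ can be taken outside the norm before anything is expanded. What remains inside is an ordinary SGD step, whose noise is centered. Since the distance is not squared, the triangle inequality suffices for outliers.

**Contributions.**

- We prove geometric ergodicity for all $q>1$ by a single argument (Theorem 1). Apart from basic probability, it uses one textbook inequality on convex functions and Banach's fixed point theorem.
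- Our step size range contains that of [MG, Theorem 1] for $q\ge2$, and that of [MG, Proposition 4], to which their proof defers the case $q<2$ (Corollary 1). Our bound is linear in the initial distance, with constants independent of the starting point.
- We show that [MG, Theorem 1] is false if read literally. The positive lower bound on the thresholds used in its proof does not follow from its assumptions (Proposition 1), so we assume a local version of it. Its step size condition is also insufficient for $q<2$, where ours is sharp up to a universal constant (Proposition 2).

**Related works.** Unclipped SGD with constant step size was studied as a Markov chain by Dieuleveut et al. (2020), Yu et al. (2021) and Merad and Gaïffas (2023). For QC-SGD, we know of no ergodicity proof other than that of [MG]. Shulgin and Richtárik (2024) use the estimates of [MG] to bound gradient norms for non-convex objectives, without addressing ergodicity.

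From [MG] we keep the drift and minorization strategy, and two ideas in their Lemma 2: Markov's inequality for the threshold and Hölder's inequality on the clipping event. Both steps are carried out below. Lyapunov functions of linear growth were used by Şimşekli et al. (2024) for unclipped SGD with additive stable noise. First-order expansions with a remainder of order between 1 and 2 are a standard tool for infinite variance; see Wang et al. (2021) for SGD.

Our passage from drift and minorization to convergence is a variant of the proof of Harris' theorem by Hairer and Mattingly (2011), written on measures of zero mass as in Cañizo and Mischler (2021). We claim no novelty for that step or for the chain of balls used in the minorization. The new part of the proof is the drift computation.

**Agenda.** Section 2 lists the assumptions and Section 3 states the theorem. Section 4 explains the two corrections. The proofs are in Appendix A, and that of Theorem 1 occupies A.1 and A.2.

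## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $a\wedge b=\min(a,b)$. Assumptions 1–5 are those of [MG], with the same numbering.

**Assumption 1.** $\mathcal L$ is differentiable, and $\mathcal L(\theta')-\mathcal L(\theta)-\langle\nabla\mathcal L(\theta),\theta'-\theta\rangle\le\frac L2\|\theta'-\theta\|^2$ for all $\theta,\theta'$.

**Assumption 2.** The same difference is at least $\frac\mu2\|\theta'-\theta\|^2$, where $\mu>0$.

Let $\theta^\star$ be the minimizer, $x=\theta-\theta^\star$ and $g=\nabla\mathcal L(\theta)$. These assumptions imply the classical inequality $\|g\|^2+\mu L\|x\|^2\le(\mu+L)\langle g,x\rangle$ (Nesterov, 2004, Theorems 2.1.5 and 2.1.12). After completing the square, it reads $\|g-\frac{L+\mu}2x\|\le\frac{L-\mu}2\|x\|$. The triangle inequality then gives

$$
\|g\|\le L\|x\|\qquad\text{and}\qquad\|x-\beta g\|\le(1-\beta\mu)\|x\|\quad\text{for }0<\beta\le\frac2{\mu+L}.\tag{3}
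$$

**Assumption 3 ($\eta$-corruption).** Given the past and $\theta_t=\theta$, the sample $G_t$ has law $\eta\,\mathcal D_{\mathcal O}(\theta)+(1-\eta)\,\mathcal D_{\mathcal I}(\theta)$, where $0\le\eta<1/2$. The outlier law $\mathcal D_{\mathcal O}(\theta)$ is arbitrary.

**Assumption 4.** An inlier $\widetilde G\sim\mathcal D_{\mathcal I}(\theta)$ has the form $\nabla\mathcal L(\theta)+\varepsilon_\theta$ with $\mathbb E\varepsilon_\theta=0$. The law of $\varepsilon_\theta$ dominates $\delta h_\theta(\omega)\,d\omega$, where $h_\theta$ is a probability density with $\inf_{\|\omega\|\le R}h_\theta(\omega)>\varkappa(R)>0$ for every $R>0$. Neither $\delta>0$ nor $\varkappa$ depends on $\theta$.

**Assumption 5.** For some $q>1$ and $A_q,B_q>0$, and for all $\theta$,

$$
\big(\mathbb E\|\varepsilon_\theta\|^q\big)^{1/q}\le A_q\|\theta-\theta^\star\|+B_q.
$$

The noise may have atoms, so we allow any threshold such that

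$$
\mathbb P\big(\|\widetilde G\|>\tau_\theta\big)\le1-p\le\mathbb P\big(\|\widetilde G\|\ge\tau_\theta\big).\tag{4}
$$

**Assumption 6.** The function $\theta\mapsto\tau_\theta$ is bounded away from zero on bounded sets.

The proof in [MG, Appendix D.3] uses the stronger property $\inf_\theta\tau_\theta>0$, which it presents as a consequence of Assumption 4. Proposition 1 shows that it has to be assumed.

The requirement is mild. By (4), we have $\tau_\theta>t$ whenever $\mathbb P(\|\widetilde G\|\le t)<p$. With $v_d$ the volume of the unit ball, Assumption 6 therefore holds in both of the following cases:

- The noise has a density bounded by a constant $C$, since then $\mathbb P(\|\widetilde G\|\le t)\le Cv_dt^d$.
- We have $1-p<\delta\varkappa(R)v_dR^d$ for some $R$, since $\mathbb P(\|\widetilde G\|>t)\ge\delta\varkappa(R)v_d(R^d-t^d)$.

In particular, Assumption 4 does imply Assumption 6 when $p$ is close enough to 1.

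The sample laws and thresholds are taken measurable in $\theta$, so that (1) defines a Markov kernel $P$. We write $Pf(\theta)=\int f(\theta')P(\theta,d\theta')$. For a measure $\xi$, we write $\xi P=\int P(\theta,\cdot)\,\xi(d\theta)$ and $\xi(f)=\int f\,d\xi$. For probability measures, $\|\nu-\nu'\|_{\rm TV}=\sup_E|\nu(E)-\nu'(E)|$, where $E$ ranges over Borel sets.

## 3 Strongly Convex Objectives

**Theorem 1 (Geometric ergodicity).** *Suppose that Assumptions 1–6 hold and that*

$$
\kappa:=(1-\eta)p\mu-\eta L-(1-p)^{-1/q}A_q\big(1-p(1-\eta)\big)>0.
$$

*Set $r=q\wedge2$, and let the step size satisfy*

$$
\beta\le\frac1{2\mu}\wedge\frac2{\mu+L}\qquad\text{and}\qquad4\beta^{r-1}A_q^r<\kappa.\tag{5}
$$

*Then $P$ has a unique invariant probability measure $\pi$. Moreover, there are $\rho\in(0,1)$ and $M<\infty$ such that, for all $\theta_0\in\mathbb R^d$ and $T\ge0$,*

$$
\big\|P^T(\theta_0,\cdot)-\pi\big\|_{\rm TV}\le M\rho^T\big(1+\|\theta_0-\theta^\star\|\big).
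$$

The proof is in Appendices A.1 and A.2. The constant $\kappa$ is the one in [MG], and it appears directly in the drift. Far from the optimum, inliers reduce the distance at relative rate $(1-\eta)p\mu$. Outliers increase it at rate at most $\eta(L+(1-p)^{-1/q}A_q)$, and the clipping bias at rate at most $(1-\eta)(1-p)^{1-1/q}A_q$. The balance is $\kappa$.

Both ergodicity statements of [MG] for strongly convex objectives follow, with their original step size conditions.

**Corollary 1.** *Suppose that Assumptions 1–6 hold, together with one of the following conditions.*

*(i) (Conditions of [MG, Theorem 1].) We have $q\ge2$, $\kappa>0$ and*

$$
\beta<\frac{\kappa}{4(\mu^2+24\eta L^2+28A_q^2)}\wedge\frac2{\mu+L}.\tag{6}
$$

*(ii) (Conditions of [MG, Proposition 4].) We have $1<q<2$ and $86\,\beta^{q-1}(L+A_q)^q\le\kappa'$, where*

$$
\kappa':=(1-\eta)p\mu-q\eta L-q(1-p)^{-1/q}A_q(\eta+1-p).
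$$

*Then $P$ has a unique invariant probability measure $\pi$, and there are $\rho<1$ and $M<\infty$ such that, for all $\theta_0$ and $T$,*

$$
\big\|P^T(\theta_0,\cdot)-\pi\big\|_{\rm TV}\le M\rho^T\big(1+\|\theta_0-\theta^\star\|^2\big).
$$

The conditions are compared in Appendix A.3. The restriction $p\in[\eta,1-\eta]$ made in [MG] is not needed. Also, (5) has no counterpart of the term $\eta L^2$ in (6), which comes from squaring the threshold.

## 4 Degenerate Thresholds and Infinite Variance

As printed, [MG, Theorem 1] claims the conclusion of Corollary 1 for every $q>1$, under Assumptions 1–5, $p\in[\eta,1-\eta]$, $\kappa>0$ and (6). Corollary 1 departs from this wording in two places, and the claim fails if either change is dropped. Both counterexamples have $d=1$ and $\mathcal L(\theta)=\theta^2/2$, so that $\mu=L=1$.

**Proposition 1.** *Let $q>1$, $p\in(0,1)$ and $\eta\ge0$ satisfy $(1-\eta)p>\eta$. There are sample laws satisfying Assumptions 1–5 with $\kappa>0$ such that, for every $\beta<1$ and every $T$,*

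$$
\big\|P^T(1/2,\cdot)-P^T(-1/2,\cdot)\big\|_{\rm TV}=1.
$$

The construction is in Appendix A.4. Its noise has an everywhere positive density, and its thresholds are unique and positive. The failure is therefore unrelated to conventions about quantiles.

**Proposition 2.** *For each $q\in(1,2)$, there is an instance with $\eta=0$ that satisfies Assumptions 1–6, $\kappa>0$ and (6), and in which $|\theta_T|\to\infty$ with positive probability from some starting point. In this instance, $\beta<1/8$ and $\beta^{q-1}A_q^q<36\kappa$.*

The proof is in Appendix A.5. The laws of $\theta_T$ are not tight, so they have no limit in total variation. In particular, for every $q\in(1,2)$, Theorem 1 becomes false if the factor $4$ in (5) is replaced by $1/36$.

## 5 Conclusion

Writing the clipped update as a convex combination reduces the drift of QC-SGD to an estimate on one unclipped step. This yields geometric ergodicity for finite and infinite variance at once, under weaker step size conditions.

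The argument concerns ergodicity only. It does not replace the moment and concentration bounds on $\pi$ in [MG]. As in that work, the rate $\rho$ comes from a minorization constant, and finding its true order remains a separate question.

# Supplementary Material

## A Proofs

We translate coordinates so that $\theta^\star=0$, and set $V(\theta)=\|\theta\|$. The hypotheses of Theorem 1 are in force in A.1 and A.2.

### A.1 Preliminary lemmas

**Lemma 1 (Drift).** *There are $\lambda\in(0,1)$ and $b<\infty$ such that $PV\le\lambda V+b$.*

*Proof.* Fix $\theta$ and write

$$
g=\nabla\mathcal L(\theta),\qquad\varepsilon=\varepsilon_\theta,\qquad\sigma=A_q\|\theta\|+B_q,\qquad s=(1-p)^{-1/q}\sigma.
$$

By (4), we have $\|\varepsilon\|\ge\tau_\theta-\|g\|$ with probability at least $1-p$. Markov's inequality and (3) give

$$
\tau_\theta\le L\|\theta\|+s.\tag{7}
$$

Every step, corrupted or not, has length at most $\beta\tau_\theta$. Hence $PV$ is bounded on bounded sets, and it suffices to show that $\limsup_{\|\theta\|\to\infty}PV(\theta)/\|\theta\|<1$.

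For $\theta\ne0$, put $y=\theta-\beta g$, $m=(1-\beta\mu)\|\theta\|$ and $u=y/m$. By (3) and (5), we have $\|u\|\le1$ and $m\ge\|\theta\|/2$. For every $z\in\mathbb R^d$,

$$
\|y-z\|-m+\langle u,z\rangle\;\le\;2\|z\|\wedge\frac{\|z\|^2}{2m}\;\le\;2m^{1-r}\|z\|^r\;\le\;4\|\theta\|^{1-r}\|z\|^r.\tag{8}
$$

Here the bound $2\|z\|$ follows from the triangle and Cauchy–Schwarz inequalities. The bound $\|z\|^2/(2m)$ follows by expanding the square in $\|y-z\|\le(m^2+\|y-z\|^2)/(2m)$. The middle inequality uses $t\wedge t^2\le t^r$ with $t=\|z\|/m$.

Let $\alpha\in[0,1]$ be the clipping factor of the inlier $\widetilde G=g+\varepsilon$. By (2), and then (8) with $z=\beta\varepsilon$,

$$
\begin{aligned}
\|\theta-\alpha\beta\widetilde G\|-\|\theta\|&\le\alpha\big(\|y-\beta\varepsilon\|-\|\theta\|\big)\\
&\le-\alpha\beta\mu\|\theta\|-\alpha\beta\langle u,\varepsilon\rangle+4\beta^r\|\theta\|^{1-r}\|\varepsilon\|^r.
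\end{aligned}\tag{9}
$$

We take expectations term by term. By (4), $\mathbb P(\alpha<1)\le1-p$, so $\mathbb E\alpha\ge p$. Since $r\le q$, we have $\mathbb E\|\varepsilon\|^r\le\sigma^r$. Since $\varepsilon$ is centered and $u$ is deterministic, Hölder's inequality gives

$$
-\mathbb E\big[\alpha\langle u,\varepsilon\rangle\big]=\mathbb E\big[(1-\alpha)\langle u,\varepsilon\rangle\big]\le\mathbb E\big[\|\varepsilon\|\mathbf 1_{\alpha<1}\big]\le(1-p)^{1-1/q}\sigma=(1-p)s.
$$

Using (7) for outliers and (9) for inliers, we obtain

$$
PV(\theta)-\|\theta\|\le\eta\beta\big(L\|\theta\|+s\big)+(1-\eta)\beta\big((1-p)s-p\mu\|\theta\|\big)+4\beta^r\|\theta\|^{1-r}\sigma^r.
$$

Now divide by $\|\theta\|$. We have $\sigma/\|\theta\|\to A_q$ and $\eta+(1-\eta)(1-p)=1-p(1-\eta)$. Therefore, by (5),

$$
\limsup_{\|\theta\|\to\infty}\frac{PV(\theta)}{\|\theta\|}\le1-\beta\kappa+4\beta^rA_q^r<1.\qquad\square
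$$

**Lemma 2 (Minorization).** *For every $R>0$, there are $n\ge1$, $\gamma\in(0,1]$ and a probability measure $\nu$ on the unit ball such that $P^n(\theta,\cdot)\ge\gamma\nu$ whenever $\|\theta\|\le R$.*

*Proof.* By Assumption 6, there is $a\in(0,1]$ with $3a\le\beta\tau_x$ for all $\|x\|\le R+1$. For such an $x$ and for $\|x'-x\|\le3a$, the inlier value $(x-x')/\beta$ is not clipped and moves the chain from $x$ to $x'$. By (3), the corresponding noise has norm at most $R'=3/\beta+L(R+1)$. Assumption 4 and a change of variables give

$$
P(x,dx')\ge c\,\mathbf 1_{\|x'-x\|\le3a}\,dx',\qquad c=(1-\eta)\delta\beta^{-d}\varkappa(R')>0.
$$

Let $n=\lceil R/a\rceil$ and $\|\theta\|\le R$. For $0\le k\le n$, let $D_k$ be the ball of radius $a$ centered at $(1-k/n)\theta$, and let $\nu_k$ be the uniform law on it. These balls lie in $\{V\le R+1\}$, and points of consecutive balls are at most $3a$ apart. Hence $P(x,\cdot)\ge cv_da^d\,\nu_{k+1}$ for $x\in D_k$ and $k<n$.

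Since $\theta\in D_0$, iterating gives $P^n(\theta,\cdot)\ge(cv_da^d)^n\nu_n$. The measure $\nu_n$ does not depend on $\theta$, and comparing total masses shows that the constant is at most 1. $\square$

### A.2 Proof of Theorem 1

Let $K=\max(1,b/(1-\lambda))$. Iterating Lemma 1 gives $P^nV\le\lambda V+K$ for every $n\ge1$. Take $n,\gamma,\nu$ from Lemma 2 with $R=10K/(1-\lambda)$, and define

$$
Q=P^n,\qquad H=2K/\gamma,\qquad W=H+V,\qquad\|\xi\|_W=\int W\,d|\xi|
$$

for signed measures $\xi$. Then $QW\le H+K+\lambda V$ and $2K\le\gamma\nu(W)\le3K$.

If $V(\theta)\le R$, the measure $Q(\theta,\cdot)-\gamma\nu$ is nonnegative, so

$$
\|Q(\theta,\cdot)-\gamma\nu\|_W=QW(\theta)-\gamma\nu(W)\le H-K+\lambda V(\theta).
$$

If $V(\theta)>R$, then $5K\le\frac{1-\lambda}2V(\theta)$, so

$$
\|Q(\theta,\cdot)-\gamma\nu\|_W\le QW(\theta)+\gamma\nu(W)\le H+4K+\lambda V(\theta)\le H-K+\tfrac{1+\lambda}2V(\theta).
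$$

Since $H-K=(1-\gamma/2)H$, both bounds are at most $\rho_0W(\theta)$, where $\rho_0=\max(1-\frac\gamma2,\frac{1+\lambda}2)<1$.

If $\xi$ has total mass zero, then $\xi Q=\int(Q(\theta,\cdot)-\gamma\nu)\,\xi(d\theta)$. It follows that

$$
\|\xi Q\|_W\le\rho_0\|\xi\|_W.\tag{10}
$$

The probability measures with a finite first moment form a complete metric space under $\|\cdot\|_W$, and $P$ preserves this space by Lemma 1. By (10) and Banach's theorem, $Q$ has exactly one fixed point $\pi$ in it. The measure $\pi P$ is also fixed by $Q$, so $\pi P=\pi$.

Let $k=\lfloor T/n\rfloor$. Since $P$ does not increase total variation distances and $W\ge1$,

$$
\|P^T(\theta_0,\cdot)-\pi\|_{\rm TV}\le\|Q^k(\theta_0,\cdot)-\pi\|_W\le\rho_0^k\big(W(\theta_0)+\pi(W)\big).
$$

This gives the stated bound with $\rho=\rho_0^{1/n}$ and $M=(H+\pi(W))/\rho_0$.

Finally, let $\pi'$ be any invariant probability measure. For every Borel set $E$, dominated convergence gives $\pi'(E)=\int P^T(\theta,E)\,\pi'(d\theta)\to\pi(E)$. Hence $\pi'=\pi$. $\square$

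### A.3 Proof of Corollary 1

Since $1+t\le2(1+t^2)$, it suffices to check the hypotheses of Theorem 1. Note that $\kappa\le\mu\le L$.

In case (i), we have $r=2$. Condition (6) gives $\beta<1/(4\mu)$, $\beta<2/(\mu+L)$ and $112\beta A_q^2<\kappa$, so (5) holds.

In case (ii), we have $r=q$. Since $q>1$ and $1-p(1-\eta)\le\eta+1-p$, we have $0<\kappa'\le\kappa$. Thus $86\beta^{q-1}A_q^q\le\kappa$ and $(\beta L)^{q-1}\le1/86$. As $q-1<1$, the latter implies $\beta L\le1/86$, so (5) holds again. $\square$

### A.4 Proof of Proposition 1

Let $\delta=(1-p)/2$. For $0<|\theta|<1$, put $w_\theta=|\theta|\wedge(1-|\theta|)$ and

$$
\mathcal D_{\mathcal I}(\theta)=(1-\delta)\,\mathrm{Unif}[-w_\theta,w_\theta]+\delta\,\mathcal N(\theta/\delta,1).
$$

For all other $\theta$, put $\mathcal D_{\mathcal I}(\theta)=\mathcal N(\theta,1)$. The outliers are arbitrary.

Each inlier has mean $\theta$. Its noise has a component of weight $\delta$ that is Gaussian, with variance 1 and mean in $[-1/\delta,1/\delta]$. Thus Assumption 4 holds. The $q$-th moment of the noise is bounded uniformly in $\theta$, so Assumption 5 holds with $A_q$ as small as we wish. Since $(1-\eta)p>\eta$, we can arrange that $\kappa>0$.

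For $0<|\theta|<1$, we have $\mathbb P(|\widetilde G|\ge w_\theta)\le\delta<1-p$, so $\tau_\theta<w_\theta$ by (4). When $\beta<1$, every step from $\theta$ is therefore shorter than the distance from $\theta$ to $\{-1,0,1\}$. A chain started in $(0,1)$ or in $(-1,0)$ never leaves that interval, which proves the claim. $\square$

### A.5 Proof of Proposition 2

The mechanism is the familiar growth of a product of random multipliers. See Wu (2026, Proposition 9.5) for an example with unclipped SGD and finite variance.

For $\beta<1/8$, let $\varepsilon_\theta$ equal $3\theta/\beta$ or $-3\theta/\beta$, each with probability $\beta$, and be standard Gaussian otherwise. Assumption 4 holds, and Assumption 5 holds with

$$
A_q=3(2\beta)^{1/q}/\beta,\qquad B_q=1.
$$

Since $q<2$, we have $\beta A_q^2\to0$ as $\beta\to0$. Fix $\beta$ with $4\beta(1+28A_q^2)<1/2$. Then fix $p\in(1-\beta,1)$ so close to 1 that

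$$
\kappa=p-(1-p)^{1-1/q}A_q>1/2.
$$

Condition (6) holds, and $\beta^{q-1}A_q^q=2\cdot3^q<36\kappa$. Assumption 6 holds because $\mathbb P(|\widetilde G|\le1/2)\le2\beta+1/2<p$.

The value $\widetilde G=(1+3/\beta)\theta$ has probability at least $\beta>1-p$, so $\tau_\theta\ge(1+3/\beta)|\theta|$. Neither atom is clipped, and the atoms multiply $\theta$ by $-2-\beta$ or $4-\beta$. A Gaussian noise value $Z$ leads to $(1-\alpha\beta)\theta-\alpha\beta Z$. We can therefore realize the chain so that

$$
|\theta_t|\ge X_t|\theta_{t-1}|-\beta|Z_t|.
$$

Here all the variables $X_t,Z_t$ are independent, $Z_t$ is standard Gaussian, and $X_t$ equals $2$ with probability $2\beta$ and $1-\beta$ otherwise. Dividing by $\Pi_t=X_1\cdots X_t$ and summing gives

$$
|\theta_T|\ge\Pi_T\big(|\theta_0|-S\big),\qquad S=\beta\sum_{t\ge1}\frac{|Z_t|}{\Pi_t}.
$$

We have

$$
\mathbb E[1/X_1]=\beta+\frac{1-2\beta}{1-\beta}=1-\frac{\beta^2}{1-\beta}<1.
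$$

Hence $\sum_t\mathbb E[1/\Pi_t]<\infty$, which implies that $\mathbb ES<\infty$ and that $\Pi_T\to\infty$ almost surely. If $|\theta_0|>2\,\mathbb ES$, the event $\{S<|\theta_0|\}$ has probability at least $1/2$, and $|\theta_T|\to\infty$ almost surely on it. $\square$
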